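# Selecting Few Reads to Approximate Frequent $k$-mers, and Applications to Read Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequent $k$-mers of a sequencing dataset can be approximated from a random sample of its reads. For a frequency threshold $\theta$ and an error proportional to $\theta$, the known guarantees require the sample to cover a $k$-mer of frequency $\theta$ about $\log(1/\theta)$ times. We ask how much smaller the sample can be when its reads are chosen rather than drawn at random.

In this work we determine the worst-case answer up to constant factors, for a fixed ratio between error and threshold and for reads of length $L$ in which no $k$-mer is repeated. Let $w=L-k+1$ and $\rho=\theta w\le 1/2$. If the chosen reads may carry weights, then $\Theta\big(\rho^{-1}\log(2+\min\{w,\frac Lk\log\frac1\rho\})\big)$ reads are necessary and sufficient to identify the frequent $k$-mers. Without weights, and for $L\ge3k$, the answer is $\Theta\big(\rho^{-1}\log(2+\min\{w,\frac{L}{k\rho}\})\big)$. The lower bounds assume at least four letters and $k\ge\log_2(1/\theta)$. In particular, for $L=O(k)$, weighted selection needs coverage only $O(\log\log(1/\theta))$, while unweighted selection can need exponentially more. The samples are found in expected polynomial time and serve all lengths $k'\ge k$ at once. We also obtain an $O(\log(L/k)+\log\log(4\,\mathrm{OPT}))$-approximation for covering a prescribed set of $k$-mers with the fewest reads.

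## 1 Introduction

Many analyses of sequencing data, including the comparison of metagenomes, depend mostly on the *frequent* $k$-mers of a dataset. It is therefore useful to replace a large dataset by a small one with the same frequent $k$-mers. The small dataset can be stored, shared, and passed to any $k$-mer counter.

Pellegrina, Pizzi and Vandin [17] gave the first sampling method with rigorous guarantees for this task, SAKEIMA, which samples occurrences of $k$-mers. Its successor SPRISS [18] samples whole reads. For threshold $\theta$, error $\varepsilon$, constant confidence, and $w$ $k$-mers per read, SPRISS draws $O(\theta\log(1/\theta)/(w\varepsilon^2))$ reads. Read normalization methods, such as digital normalization [2] and ORNA [5], instead choose which reads to keep. They are heuristics, and they do not approximate the original frequencies to a prescribed accuracy.

A logarithmic factor is unavoidable for uniform sampling, by the coupon collector's bound, but that argument does not apply to a chosen sample. This leaves two questions: (i) how many reads does the *best* sample need, and (ii) does it help that the $k$-mers of a read overlap, rather than being $w$ unrelated items? To our knowledge, neither has been studied.

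**Our Contribution.** We answer both questions for reads of a common length $L$ in which no $k$-mer is repeated. The precise statement is Theorem 1. The table shows the case $\varepsilon=\theta/2$, $3k\le L\le4k$ and $2^{-k}\le\theta\le L^{-2}$, over the DNA alphabet.

| Sample | Number of reads in the worst case |
|---|---|
| Uniformly random [18] | $O\big(\frac{1}{\theta L}\log\frac1\theta\big)$ |
| Best unweighted sample | $\Theta\big(\frac{1}{\theta L}\log L\big)$ |
| Best weighted sample | $\Theta\big(\frac{1}{\theta L}\log\log\frac1\theta\big)$ |

Our contributions are the following.

First, we show that overlaps sharply limit the number of small sets of reads that substrings can single out. For $m$ reads, the substrings of length at least $k$ define $O(jm\frac Lk\log\frac{2mL}k)$ sets of size at most $j$.

Second, we use this bound in a selection algorithm that works for every dataset of equal-length reads. Its output preserves the fraction of reads containing a string, for all strings of length at least $k$ simultaneously.

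Third, we prove matching lower bounds, under the assumptions of Theorem 1. Constant coverage is impossible in general, and the $\log\log$ bound in the table cannot be reached without weights.

Fourth, we apply the algorithm to the basic covering problem of read normalization. It replaces the $1+\ln w$ guarantee of the greedy algorithm by an asymptotically smaller one for long $k$-mers.

Several of our tools come from other areas. Our notion of accuracy is the relative approximation of [8, 11], and repeated halving is the standard route to such approximations [13]. That few small ranges yield small samples is known for $\varepsilon$-nets [1, 3, 19] and, closest to our algorithm, for relative approximations in the work of Ezra [6], which also uses the local lemma. The $\log w$ term in our upper bounds is what the local lemma gives for unrelated items. Our counting argument adapts the charging scheme used for irreducible LCP values [9, 10]. The lower bounds adapt the staged random construction of [4, 15] for rectangles and a hypergraph of Pálvölgyi [16]. The new parts are the bound for substrings of reads, the realization of these constructions by overlapping $k$-mers, and the resulting tight bounds.

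## 2 Preliminaries

A dataset $\mathcal D$ is a bag of $n$ reads, each of length $L$, over an alphabet of size $\sigma$. Fix $1\le k\le L$ and let $w=L-k+1$. The *frequency* $f_{\mathcal D}(A)$ of a $k$-mer $A$ is its number of occurrences divided by $nw$. We call $A$ *frequent* if $f_{\mathcal D}(A)\ge\theta$. Logarithms are binary, except for $\ln$.

For a bag $X$ of reads and a string $P$, let $R_X(P)$ be the set of members of $X$ that contain $P$. The *read frequency* of $P$ is $p_{\mathcal D}(P)=|R_{\mathcal D}(P)|/n$. If no read contains the $k$-mer $A$ twice, then $f_{\mathcal D}(A)=p_{\mathcal D}(A)/w$. We call $\mathcal D$ *repeat-free* if this holds for every $k$-mer. Different reads may share any number of $k$-mers.

### 2.1 Samples of Reads and Approximations

A *weighted sample* $S$ is a bag of reads taken from $\mathcal D$, each with a positive weight. Its size is its number of reads. We define $f_S$ and $p_S$ by counting each read in proportion to its weight. The sample is *unweighted* if all weights are equal.

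**Definition 1.** Let $0<\varepsilon<\theta$. A sample $S$ is

- *representative* if the set $\{A: f_S(A)\ge\theta-\varepsilon/2\}$ contains every frequent $k$-mer, and contains no $k$-mer with $f_{\mathcal D}(A)<\theta-\varepsilon$;
- *accurate* if $|f_S(A)-f_{\mathcal D}(A)|\le\frac\varepsilon2\max\{1,f_{\mathcal D}(A)/\theta\}$ for every $k$-mer $A$.

An accurate sample is representative. A representative sample contains every frequent $k$-mer at least once.

Being representative amounts to the first two conditions of an $\varepsilon$-approximation in [17]. The third condition there asks for additive error $\varepsilon/2$ on all reported $k$-mers. The practical algorithms of [17, 18] relax it, and so do we: above the threshold, our error is relative.

### 2.2 The Size of the Best Sample

Let $\rho=\theta w$ and $\eta=\varepsilon/\theta$. A sample of $m$ reads covers a $k$-mer of frequency $\theta$ about $m\rho$ times. For $\rho\le1/2$, define
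$$\Delta=2+\min\Big\{w,\ \frac Lk\log\frac1\rho\Big\},\qquad \Delta'=2+\min\Big\{w,\ \frac{L}{k\rho}\Big\}.$$

**Theorem 1.** *Let $\sigma\ge4$, $\rho\le1/2$ and $2^k\ge1/\theta$. In the worst case over repeat-free datasets of reads of length $L$:*

1. *for fixed $\eta\in(0,1)$, the smallest representative weighted sample has $\Theta(\rho^{-1}\log\Delta)$ reads;*
2. *for $\Delta^{-1/20}\le\eta<1$, the smallest accurate weighted sample has $\Theta(\eta^{-2}\rho^{-1}\log\Delta)$ reads, with absolute constants;*
3. *for fixed $\eta\in(0,1)$ and $L\ge3k$, the smallest representative unweighted sample has $\Theta(\rho^{-1}\log\Delta')$ reads.*

The upper bounds follow from Proposition 3 and need no assumption on $\sigma$ or $2^k$. The lower bounds are Propositions 4, 5 and 6.

## 3 Bounds and Algorithms for Selecting Reads

### 3.1 Counting the Sets of Reads that Share a Substring

For real $m\ge1$, let
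$$\varphi(m)=\min\Big\{w,\ 3\,\frac Lk\log\frac{8mL}{k}\Big\}.$$
We use the Fine–Wilf theorem [7]: if a string has periods $q$ and $q'$ and length at least $q+q'$, then it has period $\gcd(q,q')$.

**Proposition 1.** *Let $X$ be any bag of $m$ reads of length $L$, and let $j\ge1$. Among the sets $R_X(P)$ with $|P|\ge k$, at most $jm\varphi(m)$ distinct ones are nonempty and have size at most $j$.*

*Proof.* For each such set $R$, fix a longest string $Q_R$ with $R_X(Q_R)=R$. Then $|Q_R|\ge k$. Strings that end at the same position of a read are suffixes of one another, so their sets are nested. Distinct nested sets have distinct sizes. Hence:

$(*)$ At most $j$ of the strings $Q_R$ have an occurrence ending at a given position.

There are $mw$ possible end positions, which gives the bound $jmw$.

For the other bound, append to each read a terminator symbol of its own, and let $h=\lceil k/2\rceil$. Consider a string $U$ without terminators that occurs in $X$ and has $h\le|U|\le k$. Call $U$ *periodic* if its shortest period is at most $h/2$. We assign to $U$ a *main symbol*:

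- if $U$ is periodic, the symbol that continues its shortest period;
- otherwise, a symbol, possibly a terminator, that follows the largest number of occurrences of $U$.

An occurrence of $U$ is *deviant* if it is not followed by the main symbol.

We claim that at most $\log(8mL/k)$ deviant occurrences start at any given position. Let $U_h,U_{h+1},\dots$ be the strings that start there, indexed by length. The periodic ones form an initial segment of this list.

Suppose that $U_d$ has shortest period $q\le h/2$ and that $U_{d+1}$ has a period $q'\le h/2$. By the Fine–Wilf theorem $q$ divides $q'$, so the last symbol of $U_{d+1}$ continues the period $q$. Thus only the last periodic string in the list can be deviant.

Two occurrences of a non-periodic $U_d$ in a read start more than $h/2$ positions apart. So $U_d$ has at most $2mL/h\le4mL/k$ occurrences in $X$. Extending a string never increases its number of occurrences, and extending a non-periodic string by a symbol other than its main symbol at least halves that number. Hence at most $\log(4mL/k)$ of the non-periodic $U_d$ are deviant, which proves the claim.

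Now let $2\le|R|\le j$. The occurrences of $Q_R$ are not all followed by the same symbol $c$. Indeed, $c$ could not be a terminator since $|R|\ge2$, and then $Q_Rc$ would be a longer string with the same set. Fix two occurrences of $Q_R$ that are followed by different symbols.

For every $d\in\{h,\dots,k\}$, their suffixes of length $d$ are two occurrences of the same string, and at least one is deviant. Charge $R$ to that one. Each set makes more than $k/2$ charges, and by $(*)$ each deviant occurrence receives at most $j$. By the claim, there are at most $mL\log(8mL/k)$ deviant occurrences. So at most $2jm\frac Lk\log\frac{8mL}k$ sets have size between $2$ and $j$. Adding the at most $m$ singletons completes the proof. ∎

### 3.2 Splitting the Reads into Balanced Parts

Let $\mathcal R_X$ consist of $X$ itself and of the distinct nonempty sets $R_X(P)$ with $|P|\ge k$. Define the *load* of a read $r\in X$ as
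$$\lambda(r)=\sum_{R\in\mathcal R_X:\ r\in R}|R|^{-4}.$$
A read has at most $w(w+1)/2$ substrings of length at least $k$. Together with Proposition 1, this shows that for $|X|\le m$,
$$\lambda(r)\le2w^2,\qquad \sum_{r\in X}\lambda(r)=\sum_{R\in\mathcal R_X}|R|^{-3}\le1+m\varphi(m)\sum_{j\ge1}j^{-2}\le3m\varphi(m).\tag{1}$$

Reads of small load can be split evenly. We use the local lemma in the form of Moser and Tardos [14]. Consider events $B_i$ determined by independent random variables, and call two events neighbours if they share a variable. Suppose there are $x_i\in(0,1)$ with $\Pr[B_i]\le x_i\prod(1-x_{i'})$, where the product is over the neighbours of $B_i$. Then an assignment avoiding all the events is found after at most $\sum_i x_i/(1-x_i)$ resampling steps in expectation.

**Proposition 2.** *Let $K\ge1$ and $J\ge2$, and let $Y\subseteq X$ consist of reads of load at most $K$. In expected polynomial time one can find $\chi:Y\to\{-1,1\}$ such that, for all $R\in\mathcal R_X$,*
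$$\Big|\sum_{r\in R\cap Y}\chi(r)\Big|\le\delta\max\{|R|,J\},\qquad\text{where }\ \delta=6\sqrt{\ln(KJ)/J}.$$

*Proof.* Choose the signs independently and uniformly, and let $B_R$ be the event that the inequality fails for $R$. Put $z=KJ\ge2$ and $u=\max\{1,|R|/J\}$, so that $|R|\le uJ$. By Hoeffding's inequality,
$$\Pr[B_R]\le2e^{-\delta^2uJ/2}=2z^{-18u}\le z^{-17u}.$$

Let $x_R=1/(z|R|^4)\le1/2$. The values $x_{R'}$ of the neighbours of $B_R$ sum to at most $\sum_{r\in R\cap Y}\lambda(r)/z\le|R|/J\le u$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$,
$$x_R\prod(1-x_{R'})\ge\frac{e^{-2u}}{z\,(uJ)^4}\ge z^{-12u}.$$
The last step uses $e^{2u}\le z^{3u}$, $u^4\le z^{4u}$ and $zJ^4\le z^{5u}$. So the local lemma applies, and the expected number of resampling steps is at most $|\mathcal R_X|$. ∎

### 3.3 An Algorithm to Select Reads

Algorithm 1 repeatedly discards at least half of the reads and doubles the weights of the others. The weighted variant first sets aside the few reads of very large load, which keep their current weight. Let $\Gamma=\Delta$ in the weighted variant and $\Gamma=\Delta'$ in the unweighted one. Let $C$ be a sufficiently large absolute constant.

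> **Algorithm 1.** *Input:* $\mathcal D$, $k$, $\rho\in(0,1/2]$, $\eta\in(0,1)$. *Output:* a sample $S$.
>
> 1. Set $J^*\gets C\eta^{-2}\ln(\Gamma/\eta)$, $X\gets\mathcal D$, $S\gets\emptyset$, $i\gets0$.
> 2. While $X\neq\emptyset$ and $\rho n/2^i\ge J^*$:
>    - (a) Set $m\gets n/2^i$ and $J\gets\rho m$.
>    - (b) Set $K\gets3\varphi(m)J^2$ (weighted) or $K\gets\min\{2w^2,3m\varphi(m)\}$ (unweighted).
>    - (c) Add the reads of $X$ with load above $K$ to $S$, with weight $2^i$. Let $Y$ be the other reads of $X$.
>    - (d) Compute $\chi$ by Proposition 2. Replace $X$ by the smaller sign class of $Y$, and increment $i$.
> 3. Add the reads of $X$ to $S$ with weight $2^i$, and return $S$.

**Proposition 3.** *For every dataset of reads of length $L$, Algorithm 1 runs in expected polynomial time and returns $O(\eta^{-2}\rho^{-1}\log(\Gamma/\eta))$ reads such that*
$$|p_S(P)-p_{\mathcal D}(P)|\le\frac\eta2\max\{\rho,p_{\mathcal D}(P)\}\quad\text{for all strings }P\text{ with }|P|\ge k.\tag{2}$$
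*In the unweighted variant, all weights are equal.*

*Proof.* There are $O(\log n)$ rounds, each involving $O(nw^2)$ sets, which gives the running time.

*Size.* In every round $|X|\le m$, so (1) applies. In the unweighted variant no load exceeds $K$, and step (c) adds nothing to $S$. In the weighted variant, step (c) adds at most $3m\varphi(m)/K=1/(\rho J)$ reads. The values of $J$ halve from round to round and are at least $J^*\ge2$, so step (c) adds at most $1/\rho$ reads in total. Step 3 adds fewer than $J^*/\rho$ reads.

*Error of one round.* We bound $K$ in each variant.

In the weighted variant,
$$\log\frac{8mL}k=\log\frac1\rho+\log\frac{8JL}k\le\log\frac1\rho\cdot\log\frac{16JL}k\le\frac{4JL}k\log\frac1\rho .$$
Together with $\varphi(m)\le w$, this gives $\varphi(m)\le12J\Delta^2$, whichever term attains the minimum in $\Delta$.

In the unweighted variant, $K\le2w^2$. Also $K\le9y\log(8y)\le27y^2$ for $y=mL/k=JL/(k\rho)$. Hence $K\le27J^2\Delta'^2$.

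In both variants $KJ\le36J^4\Gamma^2\le(J\Gamma)^6$. So the value $\delta_i$ given by Proposition 2 in round $i$ is at most $15\sqrt{\ln(J\Gamma)/J}$. Read backwards, the values of $J$ are at least $J^*,2J^*,4J^*,\dots$. Therefore, for $C$ large enough,
$$\sum_i\delta_i\le15\sqrt{\frac{\ln(J^*\Gamma)}{J^*}}\ \sum_{a\ge0}\sqrt{\frac{a+1}{2^a}}\le\frac\eta{16}.$$

*Total error.* Let $P$ be the empty string or a string of length at least $k$. Let $W_i(P)$ be the total weight of the reads of $S$ and $X$ that contain $P$ at the start of round $i$, where each read of $X$ weighs $2^i$. Put $M_i=\max\{W_i(P),\rho n\}$ and $R=R_X(P)$. Then
$$|W_{i+1}(P)-W_i(P)|=2^i\Big|\sum_{r\in R\cap Y}\chi(r)\Big|\le\delta_i\max\{2^i|R|,\rho n\}\le\delta_iM_i .$$
It follows that $M_{i+1}\le(1+\delta_i)M_i$. The final weight $W(P)$ thus differs from $W_0(P)=np_{\mathcal D}(P)$ by at most
$$(e^{\eta/16}-1)M_0\le\frac{\eta n}8\max\{\rho,p_{\mathcal D}(P)\}.$$
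For the empty string, this says that the total weight $W$ is within $\eta n/8$ of $n$. Since $p_S(P)=W(P)/W$,
$$|p_S(P)-p_{\mathcal D}(P)|\le\frac{|W(P)-np_{\mathcal D}(P)|+p_{\mathcal D}(P)\,|n-W|}{7n/8}\le\frac{2\eta}7\max\{\rho,p_{\mathcal D}(P)\}.\qquad∎$$

For a repeat-free dataset, dividing (2) by $w$ shows that $S$ is accurate. This proves the upper bounds of Theorem 1. In an arbitrary dataset, the same error bound holds for each $k$-mer that is not repeated within a read.

## 4 Lower Bounds

Throughout this section, $\sigma\ge4$, $\rho\le1/2$ and $2^k\ge1/\theta$. We use four letters and view each as a pair of bits, so that a read consists of two binary *tracks*.

The first track is the same in all reads. It is a prefix of a de Bruijn sequence, so its $w$ windows of length $k$ are distinct. This is possible because $w\le1/\theta\le2^k$. Every $k$-mer then determines its offset in the read, and the dataset is repeat-free. Two reads share a $k$-mer exactly when their second tracks have the same window at the same offset. We therefore describe only second tracks.

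The datasets below can be made arbitrarily large by replicating all reads equally, which does not affect the bounds.

### 4.1 Weighted Samples

Let
$$t=\lfloor\log(1/\rho)\rfloor,\qquad u=\min\{t,w-1\},\qquad g=\lfloor L/(k+u)\rfloor,\qquad q=gu.$$
Then $1\le t\le k$, $g\ge1$, and $\rho\le2^{-t}<2\rho$. If $u=w-1$, then $q\ge w-1$. If $u=t$, then $q\ge\frac{L}{4k}t\ge\frac L{8k}\log\frac1\rho$. In both cases,
$$q\ge(\Delta-3)/8.\tag{3}$$

Given an integer $s\ge1$, we build a random dataset of $N=s2^t$ reads. Each word $y\in\{0,1\}^t$ is assigned to $s$ reads. The second track of a read consists of $g$ blocks, followed by zeros. Each block has the form
$$x_u\cdots x_1\ \,0^{k-t}\ \,y_1\cdots y_t .$$
Its windows of length $k$ are $x_a\cdots x_1\,0^{k-t}\,y_1\cdots y_{t-a}$, for $a=0,\dots,u$. A *cell* of stage $a$ is a class of reads that agree on this window. Thus a cell is exactly the set of reads containing a certain $k$-mer.

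The bits $x_a$ are chosen stage by stage, independently in each block, so that every stage has $2^t$ cells of $s$ reads. This holds at stage $0$. At stage $a\ge1$, merge the cells of stage $a-1$ in pairs that differ only in $y_{t-a+1}$. This gives $2^{t-1}$ *groups* of $2s$ reads. Independently in each group, set $x_a=0$ on a uniformly random half and $x_a=1$ on the other half. These halves are the cells of stage $a$.

There are $q$ random stages in total. The $k$-mer of each cell has frequency $2^{-t}/w\ge\theta$, so it is frequent.

Given a set of at most $N/4$ reads, call a group *light* if it contains at most $s$ of them. Fewer than $N/(4s)=2^{t-2}$ groups of a stage are not light. So every random stage has at least $2^{t-2}$ light groups.

**Proposition 4.** *There is a repeat-free dataset in which every set of reads that contains all frequent $k$-mers has size $\Omega(\rho^{-1}\log\Delta)$.*

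*Proof.* If $q<16$, then $\Delta$ is bounded by (3). It suffices to take $s=1$, since the $2^t>1/(2\rho)$ cells of stage $0$ are disjoint.

Otherwise, let $s=\lfloor(\log q)/4\rfloor\ge1$, so that $q\ge16^s\ge4s4^s$. Fix a set $S$ of at most $N/4$ reads. In a light group, the half with $x_a=0$ avoids $S$ with probability at least $\binom{2s}s^{-1}\ge4^{-s}$. Given the earlier stages, these events are independent. Hence $S$ meets every cell with probability at most
$$\exp(-4^{-s}q\,2^{t-2})\le e^{-N}.$$
There are at most $2^N$ sets $S$, so for some outcome none of them meets every cell. For that outcome, more than $N/4>s/(8\rho)$ reads are needed, and $s=\Omega(\log\Delta)$ by (3). ∎

The same construction gives the dependence on the error.

**Proposition 5.** *If $\Delta^{-1/20}\le\eta<1$, there is a repeat-free dataset in which every accurate weighted sample has size $\Omega(\eta^{-2}\rho^{-1}\log\Delta)$.*

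*Proof.* We may assume that $\eta\le1/8$ and that $q$ exceeds a large constant. Otherwise $\eta$ is bounded below by an absolute constant, and Proposition 4 suffices. Let $s=\lfloor(\log q)/(144\eta^2)\rfloor$, so that $s\ge1/\eta$.

Suppose that an accurate sample has at most $N/4$ reads. Scale its weights to sum to $N$. By accuracy, each cell then has weight within $\eta s/2$ of $s$. Round every weight down to a multiple of $\eta/2$. In the resulting vector $v$, each cell has weight in $[(1-\eta)s,(1+\eta)s]$, and we say that such a vector *survives*. The number of possible rounded vectors is at most
$$\binom{N+\lfloor2N/\eta\rfloor}{N}\le(9/\eta)^N .$$

Fix a rounded vector $v$ with at most $N/4$ nonzero entries. Consider a random stage, and condition on earlier stages in which $v$ has survived. Each group then has weight at most $2(1+\eta)s$.

In a group that is light for the support of $v$, choose a set $T$ of $s$ reads that carries all its weight. Let $H$ be the half with $x_a=0$, and let $i=\lfloor(\frac12-2\eta)s\rfloor$. Then $|i/s-\frac12|\le3\eta$. We use the standard bounds $\binom si\ge2^{sh(i/s)}/(s+1)$ and $h(x)\ge4x(1-x)$, where $h$ is the binary entropy. They give
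$$\Pr\big[|H\cap T|=i\big]=\frac{\binom si^2}{\binom{2s}s}\ge\frac{2^{-72\eta^2s}}{(s+1)^2}\ge\frac{q^{-1/2}}{(s+1)^2}.$$

Given this event, $H\cap T$ is a uniform $i$-subset of $T$. The expected weight of $H$ is therefore at most $(1-4\eta)(1+\eta)s\le(1-3\eta)s$. By Markov's inequality, $H$ has weight below $(1-\eta)s$ with conditional probability at least $2\eta$.

So each light group independently prevents survival with probability at least $\beta=2\eta q^{-1/2}/(s+1)^2$. The vector $v$ survives all stages with probability at most
$$\exp(-\beta q2^{t-2})=\exp\Big(-N\,\frac{\eta\sqrt q}{2s(s+1)^2}\Big).$$

By (3), $1/\eta=O(q^{1/20})$, and so $s=O(q^{1/10}\log q)$. The fraction in the exponent is $\Omega(q^{3/20}/\log^3q)$, which exceeds $\ln(9/\eta)$ for large $q$. By a union bound, for some outcome no such vector survives. For that outcome every accurate sample has more than $N/4>s/(8\rho)$ reads. ∎

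### 4.2 Unweighted Samples

Algorithm 1 gives small weights to a few reads of large load. We now show that this is essential. In the dataset below, any sample that contains all frequent $k$-mers must contain every read of some infrequent $k$-mer. Unless the sample is large, equal weights make that $k$-mer look frequent.

**Proposition 6.** *Let $L\ge3k$ and fix $\eta\in(0,1)$. There is a repeat-free dataset in which every representative unweighted sample has size $\Omega(\rho^{-1}\log\Delta')$, with a constant that depends only on $\eta$.*

*Proof.* Let $\mu=\min\{k,1/\rho\}$. Since $L/k\le w\le L$, we have $\Delta\ge2+L/k$ and $\Delta'\le2+\mu L/k\le\mu\Delta$. By Proposition 4, it is enough to prove the bound $\Omega(\rho^{-1}\log\mu)$ when $\mu$ is large in terms of $\eta$. Set
$$\gamma=\Big\lceil\frac2{1-\eta}\Big\rceil,\qquad b=\Big\lfloor\frac{\log(\mu/2)}{\gamma+1}\Big\rfloor\ge1,\qquad s=\gamma b .$$

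Consider the binary tree whose internal nodes are the binary words with fewer than $s$ zeros and fewer than $b$ ones. The children of $v$ are $v0$ and $v1$. A leaf is *red* if it has $s$ zeros and *blue* if it has $b$ ones. The number of internal nodes and the number $M$ of leaves are both at most $2^{s+b}\le\mu/2$. Number the leaves $1,\dots,M$ from left to right.

The dataset has $n=\lfloor s/\rho\rfloor$ reads. There is one read for each internal node, and the remaining reads have a second track consisting of ones.

The second track of the read of node $v$ starts with two blocks, numbered $0$ and $1$, each of length $k+M-1$. They fit because $2(k+M-1)\le3k\le L$. For $c\in\{0,1\}$, the leaves in the subtree of $vc$ form an interval $[\alpha,\alpha']$. Put zeros in positions $\alpha,\dots,\alpha'+k-1$ of block $c$. All other positions of the track hold ones.

Let $A_{z,c}$ be the $k$-mer at position $z$ of block $c$ whose second track is $0^k$. It occurs exactly in the reads of those nodes $v$ for which leaf $z$ lies in the subtree of $vc$. Consequently:

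- if $z$ is red, then $A_{z,0}$ occurs in $s\ge\rho n$ reads, so it is frequent;
- if $z$ is blue, then $A_{z,1}$ occurs in $b$ reads. Since $n>s/(2\rho)$, we have $b/n<2\rho/\gamma\le(1-\eta)\rho$, so its frequency is below $\theta-\varepsilon$.

Let $S$ be a representative unweighted sample. Walk down from the root, moving from $v$ to $v1$ if the read of $v$ is in $S$, and to $v0$ otherwise.

If the walk ended at a red leaf $z$, the frequent $k$-mer $A_{z,0}$ would be absent from $S$. So the walk ends at a blue leaf $z$, and all $b$ reads containing $A_{z,1}$ are in $S$. This $k$-mer must not be reported, so
$$\frac b{w|S|}\le f_S(A_{z,1})<\theta .$$
Hence $|S|>b/\rho=\Omega(\rho^{-1}\log\mu)$. ∎

This completes the proof of Theorem 1.

## 5 Application to Read Normalization

A basic goal of normalization is to keep as few reads as possible while retaining a prescribed collection of $k$-mers, such as those believed to be free of errors. This is the single-coverage case of the formulation in [5]. As an instance of set cover, it has a greedy $(1+\ln w)$-approximation [12]. Combining Proposition 3 with the usual reduction from covering to $\varepsilon$-nets (see, e.g., [1]) gives the following. The dataset need not be repeat-free.

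**Proposition 7.** *Let $\mathcal D$ be a dataset of reads of length $L$, and let $\mathcal P$ be a nonempty collection of its substrings, each of length at least $k$. Let $\mathrm{OPT}$ be the least number of reads that together contain all of $\mathcal P$. In expected polynomial time one can find such a set of reads of size*
$$O\Big(\mathrm{OPT}\cdot\log\big(2+\min\{w,\tfrac Lk\log(2\,\mathrm{OPT})\}\big)\Big).$$

*Proof.* Solve the linear program that minimizes $\sum_r y_r$ subject to $y\ge0$ and $\sum_{r\in R_{\mathcal D}(P)}y_r\ge1$ for all $P\in\mathcal P$. Its value $\tau$ satisfies $1\le\tau\le\mathrm{OPT}\le n$.

Form a dataset with $\lceil ny_r\rceil$ copies of each read $r$. It has at most $2n\tau$ reads, and each $P\in\mathcal P$ occurs in at least $n$ of them. Run the weighted variant of Algorithm 1 on it, with $\rho=1/(2\tau)$ and $\eta=1/2$. By (2), every $P\in\mathcal P$ has positive read frequency in the output. The size bound follows from Proposition 3. ∎

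For $L=O(k)$, the ratio is $O(\log\log(4\,\mathrm{OPT}))$, however long the reads are.

Under the assumptions of Section 4, the analysis is tight with respect to this linear program. In the dataset of Proposition 4, let $\mathcal P$ be the $k$-mers of the cells. Then $y_r=1/s$ is a feasible solution of value $2^t$, while every cover has more than $s2^t/4$ reads.

## 6 Conclusion

We determined how many chosen reads are needed, in the worst case, to identify the frequent $k$-mers of a repeat-free dataset, under the assumptions of Theorem 1. When the read length is proportional to $k$, overlaps reduce the required coverage to doubly logarithmic in $1/\theta$. In general this reduction is available only to weighted samples.

Our results concern the size of the sample. Algorithm 1 examines its whole input, its constants are not optimized, and we have not evaluated it experimentally.

Two cases remain open. For unweighted samples with $L<3k$, our bounds on the coverage are $\Omega(\log\Delta)$ and $O(\log\Delta')$. They match when $w\le\frac Lk\log\frac1\rho$, but not in general. We have also not determined the optimal dependence on $\eta$ for unweighted samples, or for weighted samples when $\eta<\Delta^{-1/20}$.

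## References

1. B. Aronov, E. Ezra, M. Sharir. Small-size ε-nets for axis-parallel rectangles and boxes. *SIAM J. Comput.* 39, 2010.
2. C. T. Brown, A. Howe, Q. Zhang, A. B. Pyrkosz, T. H. Brom. A reference-free algorithm for computational normalization of shotgun sequencing data. arXiv:1203.4802, 2012.
3. T. M. Chan, E. Grant, J. Könemann, M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. *SODA*, 2012.
4. X. Chen, J. Pach, M. Szegedy, G. Tardos. Delaunay graphs of point sets in the plane with respect to axis-parallel rectangles. *Random Struct. Algorithms* 34, 2009.
5. D. A. Durai, M. H. Schulz. In silico read normalization using set multi-cover optimization. *Bioinformatics* 34(19), 2018.
6. E. Ezra. Small-size relative (p,ε)-approximations for well-behaved range spaces. *SoCG*, 2013.
7. N. J. Fine, H. S. Wilf. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.* 16, 1965.
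8. S. Har-Peled, M. Sharir. Relative (p,ε)-approximations in geometry. *Discrete Comput. Geom.* 45, 2011.
9. J. Kärkkäinen, G. Manzini, S. J. Puglisi. Permuted longest-common-prefix array. *CPM*, 2009.
10. D. Kempa, T. Kociumaka. Resolution of the Burrows–Wheeler transform conjecture. *FOCS*, 2020.
11. Y. Li, P. M. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.* 62, 2001.
12. L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.* 13, 1975.
13. J. Matoušek, E. Welzl, L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica* 13, 1993.
14. R. A. Moser, G. Tardos. A constructive proof of the general Lovász local lemma. *J. ACM* 57, 2010.
15. J. Pach, G. Tardos. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.* 26, 2013.
16. D. Pálvölgyi. Indecomposable coverings with concave polygons. *Discrete Comput. Geom.* 44, 2010.
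17. L. Pellegrina, C. Pizzi, F. Vandin. Fast approximation of frequent $k$-mers and applications to metagenomics. arXiv:1902.10168, 2019.
18. D. Santoro, L. Pellegrina, F. Vandin. SPRISS: approximating frequent $k$-mers by sampling reads, and applications. arXiv:2101.07117, 2021.
19. K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. *STOC*, 2010.
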